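# Selecting Among Many Approximate State Representations: A Cube-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider reinforcement learning with a finite set $\Phi$ of models, each mapping histories to at most $S$ states. One of them is an $\epsilon$-approximation of a Markov model with diameter $D$. It is known that a regret of $O(D\epsilon)$ per step can be reached in time polynomial in $|\Phi|$. We ask what can be reached in time polynomial in $\log|\Phi|$ and $1/\epsilon$. For any fixed number $A\ge3$ of actions the answer is $\Theta(S^{1/3}D\epsilon)$. If models only have to approximate the aggregated transition probabilities, the answer is $\Theta(SD\epsilon)$. The cube root has the same origin as in the problem of stacking blocks over the edge of a table.

## 1 Introduction

The problem of selecting a state representation was posed in [11], and the regret bounds for it were improved in [12,16]. Ortner, Maillard and Ryabko [15] showed that no candidate needs to be exactly Markov. If some model is an $\epsilon$-approximation, their algorithm OAMS eventually loses only $O(D\epsilon)$ per step, as if it had been told which model to use. All these bounds become informative only when the horizon exceeds the number of models. Natural model sets, such as all small context trees or all small subsets of many features, are often too large for that.

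Here we ask how accurate a learner can be that has no time to try the models one by one. We show that the approximation error is then multiplied by $S^{1/3}$, and that this is tight. Two notions of approximation appear in [15], one for models and one for aggregated MDPs, and both give error $O(D\epsilon)$ there. In our regime they differ: the second has the factor $S$.

Whether logarithmic dependence on $|\Phi|$ is possible for exact models was asked in [12]. By [13, Prop. B.1], it cannot be combined with polynomial dependence on all other parameters. Accordingly, we let the degree of our polynomials depend on the numbers of states and actions. Logarithmic bounds are known when the observation process has low rank [5], with a degree that depends on the rank, and under coverage assumptions [1]. Neither assumption is made here. The closest analogue of our question is the amplification of misspecification by $\sqrt d$ for $d$ linear features [6,10]. In contrast to that setting, a single state representation causes no amplification, so the factor we find is due to selection alone.

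### 1.1 Setting

At step $t$ the learner knows the history $h_t$ of observations, actions and rewards. It picks one of $A\ge2$ actions and receives a reward $r_t\in[0,1]$ and a new observation. We write $\mathbb E[\,\cdot\mid h,a]$ for the expectation over the reward $r$ and the next history $h'$ when $a$ is chosen after $h$.

**State representation models.** A *model* $\phi$ maps histories to $X=\{1,\dots,S\}$, where $S\ge2$. As in [15], there is an unknown *true model* $\phi^\circ$ with a finite state space $\mathcal S^\circ$ of arbitrary size, such that the law of $(r,\phi^\circ(h'))$ given $(h,a)$ depends only on $(\phi^\circ(h),a)$. Nothing else is assumed about the observations.

The resulting Markov decision process (MDP) has mean rewards $r(s,a)$, transition probabilities $p(\cdot|s,a)$, optimal average reward $\rho^*$, and diameter at most $D$, where $D\ge1$. It is well known [3,8] that there is then a bias function $\lambda^\circ$, with values in $[0,D]$ and depending only on $\phi^\circ(h)$, such that
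$$\rho^*+\lambda^\circ(h)=\max_a\mathbb E[r+\lambda^\circ(h')\mid h,a].\tag{1}$$

**Problem setting.** The learner is given a finite set $\Phi$ of models. It knows neither $D$ nor the errors of the models. Its regret is $\Delta(T):=T\rho^*-\sum_{t\le T}r_t$.

**Overview.** Section 2 contains the two notions of approximation and the inequality behind the cube root. The algorithm follows in Section 3 and the results in Section 4. The upper bounds are proved in Section 5 and the lower bounds in Section 6.

## 2 Preliminaries: Approximations and Martingales

**Approximations.** The first notion is Definition 1 of [15].

**Definition 1.** A model $\phi$ is an *$\epsilon$-approximation* if the following hold.

(i) Whenever $\phi(h)=\phi(\tilde h)$, the states $s=\phi^\circ(h)$ and $\tilde s=\phi^\circ(\tilde h)$ satisfy $|r(s,a)-r(\tilde s,a)|<\epsilon$ and $\|p(\cdot|s,a)-p(\cdot|\tilde s,a)\|_1<\epsilon/2$ for all $a$.

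(ii) For some map $\alpha$ from $\mathcal S^\circ$ onto the range of $\phi$, the laws of $\phi(h')$ and $\alpha(\phi^\circ(h'))$ given any $(h,a)$ have $\ell_1$-distance less than $\epsilon/2$.

**Definition 2.** A model $\phi$ is a *weak $\epsilon$-approximation* if, whenever $\phi(h)=\phi(\tilde h)$ and for every action, the mean rewards after $h$ and $\tilde h$ differ by less than $\epsilon$, and the laws of the next state under $\phi$ have $\ell_1$-distance less than $\epsilon$.

Every $\epsilon$-approximation is a weak $2\epsilon$-approximation. For an *aggregation* $\phi=\alpha\circ\phi^\circ$, condition (ii) is automatic, and Definition 2 agrees up to a factor 2 with the approximation of MDPs in [15, Def. 2]. Our upper bounds do not use (ii), and our lower bounds hold even for aggregations.

**Variation of martingales with few states.** A martingale of probability vectors in $\mathbb R^A$ with $n$ steps has expected variation at most $\sqrt{2n\ln A}$ [14]. We need a bound in terms of the number of states instead. Its proof combines the entropy argument of [14] with the *spread*, which was used in [17] to show that $n$ blocks overhang by at most $O(n^{1/3})$.

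**Lemma 1.** *Consider a finite Markov chain $(v_t)$ with transition probabilities $\omega_{wv}$ and $n$ non-absorbing states, none of which can be visited twice. Let each state carry a probability vector $\mu_v\in\mathbb R^A$, with $\mu_w=\sum_v\omega_{wv}\mu_v$. Then for every initial state*
$$\mathbb E\sum_t\|\mu_{v_{t+1}}-\mu_{v_t}\|_1\le(4n\ln A)^{1/3}.$$

*Proof.* For non-absorbing $w$, let $m_w$ be the probability of visiting $w$ and let $d_w:=\sum_v\omega_{wv}\|\mu_v-\mu_w\|_1$. We have to bound $\sum_wm_wd_w$. Start with a unit mass $\nu$ at the initial state. Go through the non-absorbing states in topological order, each time distributing the mass $m_w$ found at $w$ according to $\omega_{w\cdot}$.

The $\nu$-average of the entropy of $\mu_v$ lies in $[0,\ln A]$. The move at $w$ decreases it by $m_w\sum_v\omega_{wv}\mathrm{KL}(\mu_v\|\mu_w)$, which is at least $m_wd_w^2/2$ by Pinsker's and Jensen's inequalities. Hence $\sum_wm_wd_w^2\le2\ln A$.

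The spread $\sum_{v,v'}\nu_v\nu_{v'}\|\mu_v-\mu_{v'}\|_1$ lies in $[0,2]$. By convexity, the move does not decrease the terms pairing moved with unmoved mass. The term pairing the moved mass with itself grows from $0$ to at least $m_w^2d_w$. Hence $\sum_wm_w^2d_w\le2$.

Now apply Hölder's inequality to $m_wd_w=(m_wd_w^2)^{1/3}(m_w^2d_w)^{1/3}\cdot1$. ∎

## 3 Algorithm

Data collected while following one model for a long time say little about the others. The algorithm therefore changes its model every $S$ steps, which allows it to score all models at once by importance weighting, as in [9]. Frequent changes can be costly if the outgoing and the incoming model assign different values to the current history. Such disagreements are charged to the two models by means of a test.

The only parameter is a precision $\epsilon_0\in(0,S^{-2}]$.

**Bets and tests.** A *bet* is a real function $z$ of
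$$(x_0,x_0',a_0,r_0,\;x_1,x_1',a_1,r_1,\;x_2,x_2')$$
that is affine in the rewards $(r_0,r_1)$. Its supremum norm is denoted by $\|z\|$. For models $\phi,\phi'$, let $z[\phi,\phi'](h)$ be the expectation of $z$ when two uniformly random actions are played after $h$, where $x_i$ and $x'_i$ are the states under $\phi$ and $\phi'$ after $i$ steps.

A *test* is a sequence $Z=(z_0,\dots,z_{S^2-2})$ of bets, with norm $\|Z\|:=\sum_i\|z_i\|$. Its value $\widehat Z(\phi,\phi')$ on a path of $S^2$ steps is the sum of the $z_i$, with $z_i$ evaluated on steps $i+1$ and $i+2$. Let $Pf(h):=\frac1A\sum_a\mathbb E[f(h')\mid h,a]$. Under uniform actions the mean of $\widehat Z(\phi,\phi')$ is
$$Z[\phi,\phi']:=\sum_iP^iz_i[\phi,\phi'].$$

**Plans.** A *plan* $(u,\mu,Z)$ consists of a potential $u:X\to[0,1/\epsilon_0]$, a randomized policy $\mu(a|x)$, and a test with $\|Z\|\le K:=(A/\epsilon_0)^{c_0S^2}$. Here $c_0$ is a sufficiently large absolute constant.

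Fix a finite set $\mathcal N$ of plans that approximates every plan to within $\epsilon_0^3$ in each $u(x)$, each $\mu(\cdot|x)$ (in $\ell_1$) and each $z_i$. A plan has $O(S^8A^2)$ real parameters, so we can take $|\mathcal N|\le\epsilon_0^{-\mathrm{poly}(S,A)}$.

**Scores.** Suppose $S+S^2$ uniform actions are played after $h$. Let $h_+$ be the history and $r_\Sigma$ the total reward after the first $S$ of them. Let $W(\phi):=\prod_tA\,\mu(a_t|\phi(h_t))$, the product being over these $S$ steps, and evaluate $\widehat Z$ on the remaining steps. Given a distribution $w$ on $\Phi$, define
$$\mathbf{score}(\phi):=W(\phi)\big(r_\Sigma+u(\phi(h_+))-u(\phi(h))\big)-\sum_{\phi'}w(\phi')\big(W(\phi)+W(\phi')\big)\widehat Z(\phi,\phi').$$
The remaining parameters are
$$\gamma:=\epsilon_0^2,\qquad H:=\frac{A^S(S+1/\epsilon_0+2K)}{\gamma},\qquad\beta:=\frac{\epsilon_0}{H^2},\qquad n:=\Big\lceil\frac{\ln|\Phi|}{\beta\epsilon_0}+\frac1{\epsilon_0^2}\Big\rceil.$$

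**Algorithm 1: Pairwise Tested Selection (PTS).** Proceed in episodes of exactly $nS$ steps. In each episode:

1. Choose a plan $(u,\mu,Z)\in\mathcal N$ with the bandit algorithm Exp3 [2]. Let $w$ be uniform on $\Phi$.
2. Perform runs of the following kind until the episode ends.
   - With probability $1-\gamma$, draw $\phi\sim w$ and play $a_t\sim\mu(\cdot|\phi(h_t))$ for $S$ steps.
   - Otherwise play $S+S^2$ uniform actions, multiply each $w(\phi)$ by $\exp(\beta\,\mathbf{score}(\phi)/\gamma)$, and normalize.
3. Report the average reward of the episode to Exp3.

## 4 Regret Bounds

**Theorem 1.** *There is a polynomial $C(S,A)$ such that the following holds for all $\epsilon\in[\epsilon_0,S^{-2}]$ and all $T\ge\epsilon_0^{-C(S,A)}\ln(2|\Phi|)$.*

*(a) If $\Phi$ contains an $\epsilon$-approximation, then PTS satisfies*
$$\mathbb E\,\Delta(T)\le\big(4(S\ln A)^{1/3}+84\big)\,D\epsilon T.$$

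*(b) If $\Phi$ contains a weak $\epsilon$-approximation, then $\mathbb E\,\Delta(T)\le(6S+10)\,D\epsilon T$.*

Both powers of $S$ are necessary, even for learners that know $\epsilon$, $D$ and $T$.

**Theorem 2.** *There is an absolute constant $c>0$, and for each $S\ge31$ a constant $C_S$, such that the following holds. Let $A\ge3$, $D\ge C_S$, $\epsilon\le1/3$ and*
$$1/\epsilon\le T\le\exp\big(1/(C_SD\epsilon)\big).$$

*(a) There is a set $\Phi$ of $T^2$ models with at most $S$ states such that every learner has $\mathbb E\,\Delta(T)\ge cS^{1/3}D\epsilon T$ in some environment of diameter at most $D$ for which $\Phi$ contains an $\epsilon$-approximation.*

*(b) If also $T\le\exp(D/C_S)$, the same holds for weak $\epsilon$-approximations with the bound $cSD\epsilon T$.*

Call $\kappa$ *attainable* for given $S,A$ if there is a $C$ with the following property. For all $\epsilon\le1/C$, all $D$ and $\Phi$, and all $T\ge(D\ln(2|\Phi|)/\epsilon)^C$, some learner guarantees $\mathbb E\,\Delta(T)\le\kappa D\epsilon T$ whenever the diameter is at most $D$ and $\Phi$ contains an $\epsilon$-approximation.

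**Corollary 1.** *For fixed $A\ge3$, the infimum of the attainable factors is $\Theta(S^{1/3})$. For weak approximations it is $\Theta(S)$.*

*Proof.* Use Theorem 1 with $\epsilon_0=\epsilon$, and Theorem 2 with $D=\epsilon^{-1/2}$, $T=\lfloor\exp(\epsilon^{-1/4})\rfloor$ and $\epsilon\to0$. ∎

**Discussion.** By Theorem 2(a), the accuracy $O(D\epsilon)$ of OAMS can take time exponential in $1/\epsilon$ to reach, although $S$, $A$, $D$ are fixed and $\ln|\Phi|=O(1/\epsilon)$. By Theorem 1(a), conceding a factor of order $S^{1/3}$ makes the time polynomial.

We have not tried to optimize the degree $C(S,A)$, and PTS is not computationally efficient. We also do not know whether the factor $(\ln A)^{1/3}$ is needed.

## 5 Proof of Theorem 1

Let $\phi^*\in\Phi$ be the approximation assumed in the theorem. We treat the cases (a) and (b) together as far as possible. We may assume $D\le1/\epsilon_0$, since otherwise the bounds exceed $T$. Set
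$$\sigma:=2D\epsilon,\qquad\tau:=9\sigma/S,$$
and note that $\sigma S\le D$.

Section 5.1 reduces the theorem to the existence of one good plan. Sections 5.2 and 5.3 construct a potential and a policy from a relation that lists which pairs of states two models may occupy at the same time. Section 5.4 shows that whenever this construction fails, a bet rules out one more pair.

### 5.1 Good Plans Suffice

Let $\mathbb E_h^\phi$ denote the expectation when $\mu(\cdot|\phi(\cdot))$ is followed for $S$ steps after $h$, ending in $h_+$ with total reward $r_\Sigma$. A plan is *$(\rho,\eta)$-good* if for all $h$ and all $\phi,\phi'\in\Phi$,
$$u(\phi(h))-u(\phi'(h))\le Z[\phi,\phi'](h)+Z[\phi',\phi](h)+\eta,\tag{G1}$$
$$Z[\phi^*,\phi'](h)\le\eta,\tag{G2}$$
$$\mathbb E_h^{\phi^*}\big[r_\Sigma+u(\phi^*(h_+))\big]-u(\phi^*(h))\ge S\rho-\eta.\tag{G3}$$

**Lemma 2.** *If a $(\rho,0)$-good plan exists, then some plan in $\mathcal N$ earns expected reward at least $nS(\rho-7\epsilon_0)$ in an episode, whatever the preceding history.*

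The proof is given in Appendix A.

In constructing a good plan we may assume that $\phi^*$ is onto. Otherwise, compose all models with a retraction of $X$ onto the range of $\phi^*$, construct the plan there, and pull it back. Only $|X|\le S$ is used below.

### 5.2 Potentials for a Given Relation

For $x\in X$, let $h_x$ maximize $\lambda^\circ(h)$ subject to $\phi^*(h)=x$. Let $\lambda(x):=\lambda^\circ(h_x)$, and let $\pi(x)$ be a maximizing action in (1) at $h_x$. Since $\lambda\circ\phi^*\ge\lambda^\circ$,
$$\mathbb E[r+\lambda(\phi^*(h'))\mid h_x,\pi(x)]\ge\rho^*+\lambda(x).\tag2$$

In case (a), call $x$ and $\tilde x$ *twins* if $x=\phi^*(h)$ and $\tilde x=\phi^*(\tilde h)$ for some histories with $\phi^\circ(h)=\phi^\circ(\tilde h)$. In case (b), each state is a twin only of itself.

**The potential.** Let $R$ be a reflexive and symmetric relation on $X$. Its *classes* are the connected components of the graph formed by $R$ together with the twin pairs. Let $u(x)\in[0,D]$ be the maximum of $\lambda$ over the class of $x$. Define vectors in $\mathbb R^A$ by
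$$y^\phi(h)_a:=\mathbb E[r+u(\phi(h'))\mid h,a],\qquad y:=y^{\phi^*},\qquad\bar y_x:=y(h_x).$$
Then
$$\|y(h)-\bar y_{\phi^*(h)}\|_\infty\le\epsilon+D\epsilon\le\sigma.\tag3$$
In case (b) this follows from Definition 2. In case (a), $u$ takes the same value on twins. So $u(\phi^*(h))$, and hence $y(h)$, depends only on $\phi^\circ(h)$, and (3) follows from Definition 1(i). It also follows that $\|\bar y_x-\bar y_{\tilde x}\|_\infty\le2\sigma$ for twins.

For models $\phi,\phi'$, let $I_R(h)$ be the indicator of $(\phi(h),\phi'(h))\notin R$. As $u$ is constant on classes,
$$\|y^\phi(h)-y^{\phi'}(h)\|_\infty\le AD\cdot PI_R(h).\tag4$$
Our first condition on $R$ is
$$\|\bar y_x-\bar y_{x'}\|_\infty\le3\sigma\quad\text{for all }(x,x')\in R.\tag{A}$$
This is all that case (b) needs. For the rest of this subsection consider case (a) and assume (A).

**Passing actions between related states.** Form a directed graph with three nodes $x^0,x^+,x^-$ for each $x\in X$, all carrying the vector $\bar y_x$. Its arcs are
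$$x^0\to x^+,\qquad x^-\to x'^+\ \text{ for }(x,x')\in R,\qquad x^+\to\tilde x^-\ \text{ for twins }x,\tilde x.$$
For a *source* $x^0$, let $\mu_{x^0}$ be the point mass at $\pi(x)$ and let $\Lambda_{x^0}:=\lambda(x)+6\sigma$. Given probability vectors $\mu_w$ at the other nodes, define the length of an arc $v\to w$ as
$$\mathrm{len}(v,w):=\langle\mu_v,\bar y_w-\bar y_v\rangle+\sigma\|\mu_v-\mu_w\|_1-6\sigma.$$
All lengths lie in $[-9\sigma,-\sigma]$. For arcs leaving a source they lie in $[-6\sigma,-4\sigma]$.

**Lemma 3.** *There are probability vectors $\mu_w$ and numbers $\Lambda_w$ such that every non-source $w$ satisfies*
$$\Lambda_w=\max_{v\to w}\big(\Lambda_v+\mathrm{len}(v,w)\big),\qquad\mu_w=\sum_v\omega_{wv}\mu_v,$$
*where $\omega_{w\cdot}$ is a distribution on the nodes $v$ attaining the maximum.*

*Proof.* For given $\mu$, let $\Lambda_w(\mu)$ be the maximum, over paths from a source to $w$, of the value of the source plus the length of the path. Lengths are negative, so simple paths suffice. Thus $\Lambda(\mu)$ is continuous and solves the first equation.

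Assign to $\mu$ the product over $w$ of the convex hulls of those $\mu_v$ for which $v$ attains the maximum at $w$. These sets are nonempty and convex. The assignment has a closed graph, because a node attaining the maximum along a convergent sequence also attains it in the limit. Kakutani's theorem gives a fixed point. ∎

Arcs do not leave a class, and the at most $2S$ non-sources of a class are strongly connected. The bounds on the lengths therefore give
$$\Lambda_{x^+}\ge\lambda(x),\qquad u(x)-9\sigma(2S-1)\le\Lambda_{x^\pm}\le u(x)+2\sigma.\tag5$$
Define affine functions $F_v(\xi):=\Lambda_v+\langle\mu_v,\xi-\bar y_v\rangle$ on $\mathbb R^A$. For an arc $v\to w$, the inequality $\Lambda_w\ge\Lambda_v+\mathrm{len}(v,w)$ can be rewritten as
$$F_v(\xi)-F_w(\xi)-6\sigma\le\langle\mu_v-\mu_w,\xi-\bar y_w\rangle-\sigma\|\mu_v-\mu_w\|_1.\tag6$$
The right-hand side is nonpositive if $\|\xi-\bar y_w\|_\infty\le\sigma$.

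**The second condition.** Let
$$f^{\pm,\phi}(h):=F_{\phi(h)^\pm}(y^\phi(h))-u(\phi(h)),\qquad g^{\pm,\phi}(h)_a:=\mathbb E[f^{\pm,\phi}(h')\mid h,a].$$
We omit the superscript $\phi$ when $\phi=\phi^*$. By (3) and (5), all values of $f^+$ and $f^-$ lie in a common interval of length $18\sigma S$. Define, coordinatewise,
$$G_{x^-}:=\inf_{\phi^*(h)=x}g^-(h),\qquad G_{x^+}:=\sup_{\phi^*(h)=x}g^+(h),\qquad G_{x^0}:=G_{x^+}+6\sigma.$$
Our second condition on $R$ is
$$G_w\ge G_v-6\sigma-\tau\quad\text{coordinatewise, for all arcs }v\to w.\tag{B}$$

The next lemma is the step that needs Definition 1 and is not available for weak approximations.

**Lemma 4.** *Condition (B) can fail only on arcs $x^-\to x'^+$ with $x\ne x'$.*

*Proof.* On arcs leaving a source it holds by definition. Since $R$ is reflexive, (3) and (6) give $f^+\ge f^--6\sigma$. This settles the arcs $x^-\to x^+$.

Let $x,\tilde x$ be twins, let $\phi^*(h)=x$ and $\phi^*(\tilde h)=\tilde x$, and fix an action $a$. Applying Definition 1(i) twice shows that the laws of the next true state after $h$ and $\tilde h$ have $\ell_1$-distance less than $\epsilon$. Couple the next histories $h',\tilde h'$ so that their true states agree with probability at least $1-\epsilon/2$.

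On this event $\phi^*(h')$ and $\phi^*(\tilde h')$ are twins and $y(h')=y(\tilde h')$. So $f^+(h')-f^-(\tilde h')\le6\sigma$ by (3) and (6). Off this event the difference is at most $18\sigma S$. Hence
$$g^+(h)_a-g^-(\tilde h)_a\le6\sigma+9\sigma S\epsilon\le6\sigma+\tau.$$
Taking the supremum over $h$ and $\tilde h$ gives (B) for $x^+\to\tilde x^-$. ∎

### 5.3 The Reward of the Plan

**Lemma 5.** *In case (a), if (A) and (B) hold, there is a policy that satisfies (G3) with the potential $u$, with $\eta=0$, and with*
$$\rho=\rho^*-\sigma\big(37+2(S\ln A)^{1/3}\big).$$
*In case (b), if (A) holds, the same is true with $\rho=\rho^*-3\sigma S$.*

*Proof.* **Case (b).** In state $x$ play $a=\pi(\hat x)$, where $\hat x$ maximizes $\lambda$ over the class of $x$. By (2) and $u\ge\lambda$, we have $(\bar y_{\hat x})_a\ge\rho^*+u(x)$. The states $x$ and $\hat x$ are joined by at most $S-1$ pairs of $R$. So (A) and (3) give $y(h)_a\ge\rho^*+u(x)-3\sigma S$ whenever $\phi^*(h)=x$. Summing over $S$ steps yields (G3).

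**Case (a).** Define the *defect* of a node as
$$\delta_v:=\rho^*+\Lambda_v-\langle\mu_v,\bar y_v+G_v\rangle.$$
By (3) and (5), $u(\phi^*(h'))+f^+(h')\ge\lambda(\phi^*(h'))-\sigma$. With $G_{x^+}\ge g^+(h_x)$ and (2), this gives $\delta_{x^0}\le\sigma$ for the sources.

For a non-source $w$, Lemma 3 and (B) give
$$\Lambda_w=\sum_v\omega_{wv}\big(\Lambda_v+\langle\mu_v,\bar y_w-\bar y_v\rangle+\sigma\|\mu_v-\mu_w\|_1-6\sigma\big),$$
$$\langle\mu_w,\bar y_w+G_w\rangle\ge\sum_v\omega_{wv}\big(\langle\mu_v,\bar y_w+G_v\rangle-6\sigma-\tau\big).$$
Subtracting, we obtain
$$\delta_w\le\sum_v\omega_{wv}\big(\delta_v+\sigma\|\mu_v-\mu_w\|_1+\tau\big).$$
Consider the Markov chain with transition probabilities $\omega$ in which the sources are absorbing. Since lengths are negative, $\Lambda$ increases strictly until absorption. So each of the at most $2S$ non-sources is visited at most once. Iterating the last inequality and applying Lemma 1,
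$$\delta_w\le\sigma+\sigma(8S\ln A)^{1/3}+2S\tau=\sigma\big(19+2(S\ln A)^{1/3}\big)=:\bar\delta.$$

Now take the policy $\mu(\cdot|x):=\mu_{x^-}$ and put $\Psi(h):=u(\phi^*(h))+f^-(h)$. If $\phi^*(h)=x$, one step of this policy gives
$$\mathbb E[r+\Psi(h')]=\langle\mu_{x^-},y(h)+g^-(h)\rangle\ge\langle\mu_{x^-},y(h)+G_{x^-}\rangle=\Psi(h)+\rho^*-\delta_{x^-}.$$
Sum over $S$ steps. Replacing $\Psi$ by $u\circ\phi^*$ at the two ends costs at most $18\sigma S$ in total. So (G3) holds with $\rho=\rho^*-\bar\delta-18\sigma$. ∎

### 5.4 Removing Inconsistent Pairs

Call a bet *safe* if $z[\phi^*,\phi'](h)\le0$ for all $\phi'$ and $h$.

**Lemma 6.** *Suppose that (A) fails, or that we are in case (a) and (A) holds but (B) fails. Then there are a pair $(x,x')\in R$ with $x\ne x'$ and a safe bet $z$ such that $R':=R\setminus\{(x,x'),(x',x)\}$ satisfies*
$$I_{R'}\le I_R+B(P+P^2)I_R+z[\phi,\phi']+z[\phi',\phi]\qquad\text{for all }\phi,\phi'.$$
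*Here $\|z\|\le B:=c_1A^2/\epsilon_0^2$, and $c_1\ge1$ is an absolute constant.*

*Proof.* Let $(x,x')$ be a violating pair and $a$ a violating coordinate. We have $x\ne x'$, which for (B) is Lemma 4. Let $\chi(h)$ be the indicator of $(\phi(h),\phi'(h))=(x,x')$.

**Condition (A) fails.** By symmetry assume $(\bar y_x-\bar y_{x'})_a>3\sigma$. Then by (4),
$$\sigma\chi\le\chi\big((\bar y_x)_a-y^\phi_a-\sigma\big)+\chi\big(y^{\phi'}_a-(\bar y_{x'})_a-\sigma\big)+AD\cdot PI_R.\tag7$$
By (3), the first term is nonpositive if $\phi=\phi^*$, and the second is nonpositive if $\phi'=\phi^*$.

**Condition (B) fails.** Now $(G_{x^-}-G_{x'^+})_a>6\sigma+\tau$. For a history $h'$, put $v=\phi(h')^-$, $w=\phi'(h')^+$ and
$$e(h'):=(1-I_R(h'))\big(\langle\mu_v-\mu_w,\,y^{\phi'}(h')-\bar y_w\rangle-\sigma\|\mu_v-\mu_w\|_1\big).$$
By (3), $e\le0$ if $\phi'=\phi^*$. If $I_R(h')=0$, then $v\to w$ is an arc and both states have the same potential. So (4) and (6) give
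$$f^{-,\phi}(h')-f^{+,\phi'}(h')-6\sigma\le e(h')+AD\cdot PI_R(h').$$
If $I_R(h')=1$, the left-hand side is $O(D)$ by (5) and $\sigma S\le D$. Taking expectations given $(h,a)$, we obtain
$$\tau\chi\le\chi\,(G_{x^-}-g^{-,\phi})_a+\chi\Big((g^{+,\phi'}-G_{x'^+})_a+\mathbb E[e(h')\mid h,a]\Big)+O(A^2D)(P+P^2)I_R.\tag8$$
Again the first term is nonpositive if $\phi=\phi^*$, and the second is nonpositive if $\phi'=\phi^*$.

**Conversion into a bet.** The first two terms in (7) and (8) are expectations of bets. Indeed, conditioning on $a$ is achieved by the factor $A\,\mathbb 1\{a_0=a\}$. The vectors $y^\phi(h')$ and $y^{\phi'}(h')$ enter affinely, with coefficients determined by the states of the two models. So $y^\phi(h')_b$ can be replaced by $A\,\mathbb 1\{a_1=b\}(r_1+u(x_2))$, and likewise for $\phi'$.

After division by $\sigma$ or $\tau$, the two terms thus take the form $z'[\phi,\phi']$ and $z''[\phi',\phi]$ with safe bets $z',z''$. Their norms, and the coefficient of $(P+P^2)I_R$, are $O(A^2DS/\sigma)=O(A^2/\epsilon_0^2)$. Add the same inequality with $\phi$ and $\phi'$ interchanged. The left-hand sides sum to $I_{R'}-I_R$, so $z:=z'+z''$ is as required. ∎

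### 5.5 Bounding the Regret

**Existence of a good plan.** Start with $R=X\times X$ and $Z=0$. Apply Lemma 6 as long as possible, recomputing all objects of Section 5.2 each time. This stops after at most $S(S-1)/2$ rounds.

In each round, replace $Z$ by the sum of $Z$, the new bet $z$ at position 0, and $B$ times the shifts of $Z$ by one and by two positions. Since $P$ is monotone, this maintains
$$I_R\le Z[\phi,\phi']+Z[\phi',\phi],$$
and all bets in $Z$ remain safe. At the end, $Z$ uses no position beyond $S^2-2$, and $D\|Z\|\le D(4B)^{S^2}\le K$.

As $u(\phi(h))-u(\phi'(h))\le D\,I_R(h)$, the test $DZ$ satisfies (G1) and (G2) with $\eta=0$. The final relation satisfies the hypothesis of Lemma 5, which supplies (G3). So there is a $(\rho,0)$-good plan with $\rho$ as in that lemma.

**Summing over episodes.** Consider $J$ arms and $E$ rounds with rewards in $[0,1]$ chosen by an adaptive adversary. Exp3 with decreasing learning rate then falls short of the expected total reward of any fixed arm by at most $2\sqrt{EJ\ln J}$ in expectation [4, Thm. 3.1]. We apply this with $J=|\mathcal N|$. The reward of a plan is the average reward of an episode played with it from the current history. By Lemma 2,
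$$\mathbb E\,\Delta(T)\le(\rho^*-\rho+7\epsilon_0)T+2\sqrt{nS\,TJ\ln J}+nS.$$
This is at most $(\rho^*-\rho+10\epsilon_0)T$ once $T\ge nSJ\ln J/\epsilon_0^2$. Since $\epsilon_0\le1/4$, this threshold is at most $\epsilon_0^{-\mathrm{poly}(S,A)}\ln(2|\Phi|)$. Inserting $\rho$ from Lemma 5 and $\sigma=2D\epsilon$ proves the theorem. ∎

## 6 Proof of Theorem 2

We run $N:=T^2$ copies of a process with levels $0,\dots,k$, where high levels are safer. Each model reports the state of one copy. Staying at the top requires obeying signals of the true copy, which the learner is unable to identify. The copies never differ by more than one level, and the approximation error hides this difference. Over $k$ levels, however, the differences add up.

Put $\epsilon':=\epsilon/10$ and $\theta:=2/D$, and let
$$\text{(a)}\ \ m:=\lfloor(S/31)^{1/3}\rfloor,\ \ k:=4m^2;\qquad\qquad\text{(b)}\ \ m:=k:=\lfloor S/9\rfloor.$$
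Let $L:=\lceil8k\ln T\rceil$. If $C_S\ge k^2m$, the upper bound on $T$ implies
$$2kL+2\le\theta/(m\epsilon').\tag9$$
The actions are $-1,0,1$. Any further actions duplicate $0$.

### 6.1 The Environments

We define environments $\mathcal E_1,\dots,\mathcal E_N$ and a reference process $\mathcal E_0$. All of them start in a *repair* state. It pays 0 and is left with probability $\theta$ per step, which starts a *working period*.

During a working period there is a common *ceiling* $\ell$, and copy $i$ has a level $j_i\in\{\ell-1,\ell\}$ with $j_i\ge0$. Initially $\ell$ and all levels equal $k$. The period is divided into *phases* of $L$ rounds. Each round consists of a signal step followed by a risk step.

The actions $\pm1$ pay 1. The action 0 pays 0. In a signal step it starts a new working period, and in a risk step it leads to repair.

**Signal steps.** Draw $V$ uniformly from $\{1,\dots,k\}$. Copy $i$ displays $(j_i,s_i)$, where $s_i=0$ if $V>j_i$, and $s_i$ is a uniform sign otherwise. If $V<\ell$, all copies have the same sign. If $V=\ell$, the signs of the copies at the ceiling are independent.

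Under action $a=\pm1$, each copy with $s_i=-a$ drops one level. If $V<\ell$ and the copies drop, the ceiling drops with them.

**Risk steps.** An action $a=\pm1$ may cause a *crash*, which leads to repair.

- In case (a), draw a fresh simple random walk $Y_0=0,Y_1,\dots,Y_{k+1}$, stopped at $\pm m$. Copy $i$ displays $(j_i,Y_{j_i})$. The crash probability is $\epsilon'(m-aY_{j_i+1})$ in $\mathcal E_i$ and $\epsilon'(m-aY_\ell)$ in $\mathcal E_0$.
- In case (b), copy $i$ displays $j_i$. The crash probability is $\epsilon'(m-\ell)$ in all environments.

In case (a) there are about $m^2$ levels of width about $m$, as in the block stacks of [18].

**End of a phase.** In $\mathcal E_i$, the ceiling and all levels are set to $j_i$. In $\mathcal E_0$, they are set to $\max\{\ell-1,0\}$.

**Models and true states.** The model $\phi_i$ returns the type of the current step together with the display of copy $i$. In case (a) it has at most $1+(k+1)(2m+4)\le31m^3\le S$ states. In case (b) it has at most $1+4(m+1)\le9m\le S$ states.

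The true state in $\mathcal E_i$ is the value of $\phi_i$, extended outside repair by a hidden part:

- in case (a), by $Y_{j_i+1}$ in risk steps;
- in case (b), by $\ell$, the number of the round within the phase, and in signal steps $V$.

Given the whole past, the law of the reward and the next true state depends only on the current true state and the action. In case (a) this is because the law of $s_i$ depends only on $j_i$, and the end of a phase does not change $j_i$. Let $\mathcal S^\circ$ be the set of reachable true states.

The true state must also be a function of the history. Identify $\mathcal S^\circ$ with a cyclic group and let the environment contain a fixed *key* $(\zeta_t)_{t\ge1}$ of group elements. The observation at time $t$ consists of the type of the step, all displays, and the sum of the true state and $\zeta_t$. The true model subtracts the key. Should the result contradict $\phi_i(h)$, it returns a fixed state consistent with $\phi_i(h)$. After any history of probability zero, all copies follow the true MDP in unison.

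Every key gives a valid environment, and we average over independent uniform $\zeta_t$. The last component of the observation is then independent noise. In $\mathcal E_0$ we define it to be such noise.

**Approximation error.** In $\mathcal E_i$ the model $\phi_i$ is an aggregation, and it determines the rewards.

In case (a), two true states with the same image have crash probabilities differing by at most $2\epsilon'$. In the absence of a crash their successors have the same law. So their transition probabilities differ by at most $4\epsilon'<\epsilon/2$, and $\phi_i$ is an $\epsilon$-approximation.

In case (b), the crash probabilities differ by at most $\epsilon'$. In the absence of a crash, the law of the next display is determined by the current display and the action. So $\phi_i$ is a weak $\epsilon$-approximation.

**Diameter.** Repair can be reached within two steps, and it is left after $D/2$ steps on average. From the start of a working period, any other target state is reached as follows.

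- In case (a), disobey nonzero signals until the target level is reached. With favourable draws the target appears within $k+1$ rounds.
- In case (b), lower the ceiling to its target value by one per phase. To do so, disobey a signal with $V=\ell$ in the first round and obey all others. Do this once more in the last phase if the target lies below its ceiling. With favourable draws the target appears within $k+1$ phases.

In both cases at most $k+2$ draws are prescribed, and their probabilities are bounded below in terms of $S$ alone. After an unfavourable draw we restart the working period at the next opportunity. By (9), an attempt crashes with probability $O(\theta)$ whatever the draws, so repairs add $O(1)$ to its expected length.

Hence the diameter is at most $D/2+O_S(1)$ in case (a) and $D/2+O_S(L)$ in case (b). For large $C_S$ both are at most $D$, where in case (b) we use $\ln T\le D/C_S$.

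### 6.2 Bounding the Regret

**The optimal reward.** In $\mathcal E_i$, obeying the signals of copy $i$ keeps it at level $k$. In case (b) there are then no crashes.

In case (a), also play the sign of $Y_k$ in risk steps. The walk is stopped after $m^2$ steps on average, so $\mathbb P(|Y_k|<m)\le m^2/k=1/4$. The crash probability per round is therefore $\epsilon'\,\mathbb E(m-|Y_k|)\le m\epsilon'/4$. A round takes two steps and a crash costs $D/2$ steps on average. So in both cases
$$\rho^*\ge1-m\epsilon'D/16.\tag{10}$$

**The reward in $\mathcal E_0$.** Fix a learner. Let $n_{\rm rep}$ be its expected number of steps in repair up to time $T$, and $n_0$ its expected number of uses of action 0 outside repair. Its expected reward is $T-n_{\rm rep}-n_0$.

The expected number of working periods is at most $\theta n_{\rm rep}+n_0$, and each has at most $2kL$ steps with $\ell>0$. When $\ell=0$, a risk step with action $\pm1$ crashes with probability $m\epsilon'$. There are no more crashes than exits from repair, so the expected number of such risk steps is at most $\theta n_{\rm rep}/(m\epsilon')$. Every signal step with $\ell=0$, except one per period, directly follows such a risk step. Together with (9), this gives
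$$T\le n_{\rm rep}+n_0+(2kL+1)(\theta n_{\rm rep}+n_0)+\frac{2\theta n_{\rm rep}}{m\epsilon'}\le\frac{3\theta}{m\epsilon'}(n_{\rm rep}+n_0).$$
So the expected reward in $\mathcal E_0$ is at most
$$T(1-m\epsilon'D/6).\tag{11}$$

**Most environments look like $\mathcal E_0$.** Say that copy $i$ *survives* a phase if the phase is completed with $j_i=\ell\ge1$. Until copy $i$ first survives a phase, the interaction has the same law in $\mathcal E_i$ as in $\mathcal E_0$. Indeed, the rules at the end of a phase agree until then. In case (a) the crash probabilities also agree after averaging: the displays depend only on $Y_0,\dots,Y_\ell$, and $\mathbb E[Y_{j_i+1}\mid Y_0,\dots,Y_\ell]=Y_\ell$ because $j_i+1\in\{\ell,\ell+1\}$.

Consider a phase of $\mathcal E_0$ that starts with $\ell\ge1$. The ceiling stays positive throughout it. Let $\nu$ be the number of copies at the ceiling, set to 0 if the phase is aborted. In each round $V=\ell$ has probability $1/k$. In that event the $\nu$ copies show independent signs, and the learner can keep at most the larger group. Its expected size is at most
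$$\frac{\nu+\sqrt\nu}2\le\frac{3\nu+1}4.$$
In other rounds $\nu$ does not increase. So the value $\nu'$ after a round satisfies $\mathbb E[\nu'-1]\le(1-\frac1{4k})\,\mathbb E[\nu-1]$. The expected number of survivors of the phase is thus at most $1+Ne^{-L/(4k)}\le2$.

At most $T$ phases begin by time $T$. Hence some copy $i$ has probability at most $2T/N=2/T$ of surviving any of them in $\mathcal E_0$. For this $i$, the expected rewards in $\mathcal E_i$ and $\mathcal E_0$ differ by at most 2.

**Conclusion.** By (10) and (11), for this $i$ and some key,
$$\mathbb E\,\Delta(T)\ge\Big(\frac16-\frac1{16}\Big)m\epsilon'DT-2\ge\frac{mD\epsilon T}{100}-2\ge\frac{mD\epsilon T}{200},$$
where we used $\epsilon T\ge1$ and $D\ge C_S\ge400$. Since $m$ is of order $S^{1/3}$ in case (a) and of order $S$ in case (b), the theorem follows. ∎

## A Proof of Lemma 2

**Rounding.** Replace the good plan by its approximation in $\mathcal N$. This changes (G1) and (G2) by at most $(2+2S^2)\epsilon_0^3$. The law of a path of $S$ steps changes by at most $S\epsilon_0^3/2$ in total variation, so (G3) changes by at most $2\epsilon_0^3+\frac12S\epsilon_0^3(S+1/\epsilon_0)$. Since $4\le S^2\le1/\epsilon_0$, both amounts are at most $\epsilon_0$. So the new plan is $(\rho,\epsilon_0)$-good.

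**Expected scores.** Consider $n$ complete runs with this plan, ignoring for now the end of the episode. Let $w_j$ be the weights and $h$ the history at the start of run $j$. Let $\hat q_j(\phi):=\mathbf{score}(\phi)/\gamma$ if the run uses uniform actions, and $\hat q_j(\phi):=0$ otherwise. Then $|\hat q_j|\le H$. Given the past, the mean of $\hat q_j(\phi)$ is
$$q_j(\phi)=\mathbb E_h^\phi\big[r_\Sigma+u(\phi(h_+))\big]-u(\phi(h))-\sum_{\phi'}w_j(\phi')\big(\mathbb E^\phi_h+\mathbb E_h^{\phi'}\big)\big[Z[\phi,\phi'](h_+)\big].$$
By (G2) and (G3), $q_j(\phi^*)\ge S\rho-3\epsilon_0$.

The usual analysis of exponential weights [7] gives, for gains bounded by $H$ and $\beta H\le1$,
$$\sum_j\big(\hat q_j(\phi^*)-\langle w_j,\hat q_j\rangle\big)\le\frac{\ln|\Phi|}\beta+n\beta H^2.$$
Taking expectations,
$$\mathbb E\sum_j\langle w_j,q_j\rangle\ge n(S\rho-4\epsilon_0)-\frac{\ln|\Phi|}\beta.\tag{12}$$

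**From scores to rewards.** Let $U_j(\cdot):=\sum_\phi w_j(\phi)u(\phi(\cdot))$. In $\langle w_j,q_j\rangle$, interchange the names of $\phi$ and $\phi'$ in the term containing $\mathbb E_h^{\phi'}$, and apply (G1) at $h_+$. This gives
$$\langle w_j,q_j\rangle\le\sum_\phi w_j(\phi)\,\mathbb E^\phi_h\big[r_\Sigma+U_j(h_+)-U_j(h)\big]+\epsilon_0.$$
Let $Q_j$ be the reward of run $j$ plus the change of $U_j$ during that run. The sum on the right is the mean of $Q_j$ in a run that follows a model, and it is at most $S+1/\epsilon_0$. In a run with uniform actions, $Q_j\ge-1/\epsilon_0$. Hence
$$\mathbb E\,Q_j\ge\mathbb E\langle w_j,q_j\rangle-\epsilon_0-\gamma(S+2/\epsilon_0)\ge\mathbb E\langle w_j,q_j\rangle-4\epsilon_0.\tag{13}$$

An update changes each weight by a factor in $[e^{-2\beta H},e^{2\beta H}]$. So $\|w_{j+1}-w_j\|_1\le4\beta H$, and $|U_{j+1}-U_j|\le4\beta H/\epsilon_0\le4\epsilon_0$. By telescoping, the total reward of the $n$ runs is at least $\sum_jQ_j-1/\epsilon_0-4n\epsilon_0$. By (12), (13) and the choice of $n$, its expectation is at least $n(S\rho-13\epsilon_0)$.

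Finally, the $n$ runs last at least $nS$ steps and exceed this by $\gamma nS^2\le n\epsilon_0$ steps in expectation. Cutting them off after $nS$ steps leaves expected reward at least $n(S\rho-14\epsilon_0)\ge nS(\rho-7\epsilon_0)$. ∎
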